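# Convex Semi-Infinite Programming: Semidefinite Optimality Criteria and Hilbert's Three Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex Semi-Infinite Programming (SIP) problems with an analytic constraint function and a compact index set of any dimension. No constraint qualification is imposed. To each active point we attach multipliers that are combinations of derivatives, restricted by linear equations and by one linear matrix inequality. The existence of such multipliers is always necessary for optimality.

An immobile point interior to the index set is described by a corank $r$ and a degree $2d$. We prove that the multiplier conditions are also sufficient if all immobile points are interior and fall in one of Hilbert's three cases: $r\le 2$, $2d=2$, or $(r,2d)=(3,4)$. After a change of the index variable, this covers every compact subanalytic index set of dimension at most two.

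The list of cases is exact. For any other pair there is a linear problem with a single active point for which optimality cannot be expressed by linear matrix inequalities, even with auxiliary variables. Within the list, our bound on the order of the matrices cannot be lowered.

**Key words:** semi-infinite programming, immobile points, the Slater condition, optimality conditions, semidefinite programming, sums of squares

## 1 Introduction

A Semi-Infinite Programming (SIP) problem asks for the minimum of $c(x)$, $x\in\mathbb R^n$, under the constraints $f(x,t)\le0$, $t\in T$, where $T$ is compact (see [10, 12]). Suppose that the problem is convex, satisfies the Slater condition, and has finitely many active points at a feasible $x^0$. Then the Karush–Kuhn–Tucker conditions test the optimality of $x^0$ by a finite system of linear equations and inequalities. When the Slater condition fails, some points of $T$ are *immobile*, that is, active at every feasible solution, and this test is no longer valid.

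For an interval $T$, Kostyukova, Tchemisova and Yermalinskaya [18] introduced immobility orders and reduced the question of optimality to a finite problem. For constraints affine in $x$, Kostyukova and Tchemisova [15, Theorem 3.6] deduced an explicit criterion. Its multipliers belong to the derivatives of $f$ in $t$. They are free up to the immobility order, and the next one is nonnegative. Thus on an interval the test remains linear.

Multidimensional index sets were treated in [14, 16, 17] under additional hypotheses, by means of immobility orders along directions. General characterizations of optimality without constraint qualifications are also known [4, 8]. They involve cones for which no finite description is supplied, and so they leave open whether a finite convex test exists.

A linear test is impossible already for a square (Example 3.1). The purpose of this paper is to determine when a test by *linear matrix inequalities* (LMIs) exists. For $f$ analytic and convex in $x$ we prove the following.

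1. At every optimal solution there are multipliers of the kind used in [15], with the sign condition replaced by the positive semidefiniteness of one matrix (Theorem 3.1).
2. These multipliers characterize optimality if each immobile point is interior to $T$ and has a type $(r,d)$ (Definition 2.3) with $r\le2$, $d=1$, or $(r,d)=(3,2)$ (Theorem 3.3). If the active set is finite, the criterion is one finite system of LMIs. For subanalytic $T$ of dimension at most two, a reparametrization removes all hypotheses on the immobile points (Corollary 3.1).
3. For the same types and a finite active set, optimality is equivalent to optimality in a finite problem built from Taylor coefficients alone (Theorem 3.4).
4. For every other type there is a problem that admits no test by LMIs. In the listed cases the order of our matrices is best possible (Theorem 4.1).

The three cases are those in which, by Hilbert's theorem [13], every nonnegative form of degree $2d$ in $r$ variables is a sum of squares.

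Section 2 defines the multipliers and the types. Section 3 contains the optimality conditions and an example. Section 4 proves their sharpness and compares them with earlier work. Section 5 discusses the scope of the results.

## 2 Immobile Points, Matrix Multipliers and Types

Let $\Omega$ be a real analytic manifold of dimension $m$, for instance an open subset of $\mathbb R^m$, and let $T\subset\Omega$ be compact. We study the problem

$$c(x)\longrightarrow\min,\qquad \text{s.t. } f(x,t)\le0,\quad t\in T. \tag{2.1}$$

**Assumption 2.1** The function $c$ is convex and differentiable on $\mathbb R^n$. The function $f$ is real analytic on $\mathbb R^n\times\Omega$ and convex in $x$ for each $t\in T$. The feasible set $X$ is nonempty.

This assumption is in force throughout. Fix $x^0\in X$ and a point $\bar x$ in the relative interior $\operatorname{ri}X$. Put

$$w(t)=-f(x^0,t),\qquad \bar w(t)=-f(\bar x,t),\qquad L=\operatorname{aff}X-x^0,$$

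and let $T_a(x^0)=\{t\in T: w(t)=0\}$ be the active set. A prime denotes transposition, and $C$ denotes a positive constant that may vary.

Given $x\in X$, we can write $\bar x=\alpha x+(1-\alpha)\tilde x$ with $\tilde x\in X$ and $0<\alpha\le1$. By convexity,

$$0\le -f(x,t)\le\alpha^{-1}\bar w(t),\qquad t\in T. \tag{2.2}$$

Hence the immobile points are the zeros of $\bar w$ in $T$. Another choice of $\bar x$ gives a function comparable with $\bar w$, so the definitions below do not depend on this choice.

The point $x^0$ is optimal if and only if $\nabla c(x^0)$ belongs to the cone

$$\mathcal C(x^0)=\{\gamma\in\mathbb R^n:\ \gamma'(x-x^0)\ge0\ \text{ for all } x\in X\}.$$

A set is *semidefinite representable* if it is a linear image of the solution set of finitely many linear equations and LMIs. We say that there is a *semidefinite criterion* at $x^0$ if $\mathcal C(x^0)$ has this property.

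Let $\mathcal O_t$ be the Noetherian local ring of analytic germs at $t\in T$, and let $\mathfrak m_t$ be its maximal ideal. A *jet functional* at $t$ is a linear functional on $\mathcal O_t$ that vanishes on a power of $\mathfrak m_t$. In coordinates it is a finite sum

$$\lambda(g)=\sum_\alpha\lambda_\alpha\,\partial^\alpha g(t).$$

It acts on vector functions componentwise. By Krull's intersection theorem, every ideal $I$ equals $\bigcap_k(I+\mathfrak m_t^k)$. Thus $I$ is the common kernel of the jet functionals that annihilate it.

Below, "near $t$" means at all points of $T$ in some neighborhood of $t$.

**Definition 2.1** For $t\in T$ put

$$J_t=\{g\in\mathcal O_t:\ |g|\le C\bar w\text{ near }t\text{ for some }C\},$$

$$N_t=\{g\in\mathcal O_t:\ \text{for each }\varepsilon>0\text{ there is }C\text{ with } |g|\le\varepsilon\bar w+Cw\text{ near }t\},$$

$$H_t=\{\varphi\in\mathcal O_t:\varphi^2\in J_t\},\qquad H^0_t=\{\varphi\in\mathcal O_t:\varphi^2\in N_t\}.$$

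These four sets are ideals. From (2.2) and the inequality $|\varphi\psi|\le\delta\varphi^2+\psi^2/\delta$, $\delta>0$, we get

$$w\in N_t,\quad \mathfrak m_tJ_t\subset N_t\subset J_t,\quad \mathfrak m_tH_t\subset H_t^0\subset H_t,\quad H_tH_t\subset J_t,\quad H_tH^0_t\subset N_t. \tag{2.3}$$

In particular, $J_t/N_t$ and $H_t/H^0_t$ are finite-dimensional. Let $v_1,\dots,v_\nu\in H_t$, $\nu=\nu(t)$, represent a basis of $H_t/H_t^0$.

**Definition 2.2** A *multiplier* at $t\in T_a(x^0)$ is a jet functional $\lambda$ at $t$ such that

$$\lambda(N_t)=0,\qquad M(\lambda):=\big(\lambda(v_av_b)\big)_{a,b=1}^{\nu}\succeq0. \tag{2.4}$$

The cone of all multipliers at $t$ is denoted by $\Lambda(t)$.

By (2.3), if $\lambda(N_t)=0$, then $M(\lambda)\succeq0$ is equivalent to $\lambda(\varphi^2)\ge0$ for all $\varphi\in H_t$.

**Remark 2.1** If $t$ is active but not immobile, then $J_t=H_t=\mathcal O_t$ and $N_t=\mathfrak m_t$. So $\Lambda(t)$ consists of the classical multipliers $g\mapsto\mu g(t)$, $\mu\ge0$.

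Now let $m=1$ and let $t$ be an interior immobile point of immobility order $q$. Then $J_t=\mathfrak m_t^{q+1}$ and $H_t=\mathfrak m_t^{(q+1)/2}$. The ideal $N_t$ is $\mathfrak m_t^{q+2}$ if $w^{(q+1)}(t)=0$, and $J_t$ otherwise. Hence the multipliers are

$$\lambda(g)=\sum_{s\le q}\lambda_sg^{(s)}(t)+\mu g^{(q+1)}(t),\qquad \mu\ge0,\quad \mu\,w^{(q+1)}(t)=0.$$

These are exactly the multipliers of [15, Theorem 3.6].

**Definition 2.3** Let $r\in\{0,1,\dots\}$ and $d\in\{1,2,\dots,\infty\}$. An immobile point $t$ has *type* $(r,d)$ at $x^0$ if

1. $t$ is an interior point of $T$ in $\Omega$;
2. the Hessian of $\bar w$ at $t$ has corank at most $r$;
3. $\mathfrak m_t^{2d+2}\subset N_t$ (no condition if $d=\infty$).

We call $(r,d)$ a *Hilbert type* if $r\le2$, or $d=1$, or $(r,d)=(3,2)$.

**Remark 2.2** Condition 3 holds if, for some $\kappa>0$ and all $s$ near $t$,

$$\bar w(s)\ge\kappa|s-t|^{2d}\qquad\text{or}\qquad w(s)\ge\kappa|s-t|^{2d+2}.$$

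For $m=1$ the first inequality says that the immobility order is at most $2d-1$. By (2.2), condition 2 holds with $r=r_0(t)$, the corank of the Hessian of $w$ at $t$. Thus a type can be assigned using $f(x^0,\cdot)$ alone.

We use the analytic splitting lemma, or Morse lemma with parameters [2], in the following form. Let $g\in\mathcal O_t$ be nonnegative on a neighborhood of $t$ in $\Omega$, with $g(t)=0$ and with Hessian of corank $r$. Then in suitable analytic coordinates $(y,z)\in\mathbb R^{m-r}\times\mathbb R^r$ centered at $t$,

$$g=|y|^2+g_0(z),\qquad g_0\ge0,\qquad g_0(z)=O(|z|^4). \tag{2.5}$$

The lemma gives $g_0=O(|z|^3)$, and nonnegativity excludes cubic terms.

**Proposition 2.1** *If an immobile point $t$ has type $(r,d)$ with $d<\infty$, and $r_0=r_0(t)$, then*

$$\nu(t)\le\binom{r_0+d-1}{d}. \tag{2.6}$$

*Proof.* Take the coordinates (2.5) for $w$. Then $y_i^2\le w$, so $H^0_t$ contains the ideal $K=(y)+\mathfrak m_t^{d+1}$. If $r_0=0$, then $H_t\subset\mathfrak m_t\subset H^0_t$ and $\nu=0$.

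Otherwise $I=H_t/K$ is an ideal of the finite-dimensional algebra $A=\mathbb R[z]/(z)^{d+1}$ in $r_0$ variables. By (2.3), $H_t/H_t^0$ is a quotient of $I/z_1I$. The kernel and the cokernel of multiplication by $z_1$ on $I$ have the same dimension. That kernel lies in the space of forms of degree $d$, whose dimension is the right-hand side of (2.6). ∎

## 3 Explicit Optimality Conditions

### 3.1 Necessary Optimality Conditions

In this subsection $T$ is an arbitrary compact set. We first show that on $\operatorname{aff}X$ the constraint can be divided by $\bar w$ without losing smoothness in $x$.

**Lemma 3.1** *We have*

$$\operatorname{aff}X=\{x:\ f(x,\cdot)\in J_t\ \text{ for all }t\in T\}. \tag{3.1}$$

*Moreover, for all $t\in T$ and all sufficiently small $h\in L$,*

$$|\nabla_xf(x^0,t)'h|\le C|h|\,\bar w(t),\qquad |f(x^0+h,t)+w(t)-\nabla_xf(x^0,t)'h|\le C|h|^2\,\bar w(t). \tag{3.2}$$

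*Proof.* Fix $t\in T$ and a jet functional $\lambda$ annihilating $J_t$. The analytic function $x\mapsto\lambda(f(x,\cdot))$ vanishes on $X$ by (2.2), and hence on $\operatorname{aff}X$. This proves the inclusion $\subset$ in (3.1).

Conversely, if $f(x,\cdot)\in J_t$ for all $t$, then $f(x,\cdot)\le C\bar w$ on $T$ by compactness. Hence $(x+C\bar x)/(1+C)\in X$, and so $x\in\operatorname{aff}X$.

Now put $F(h,s)=f(x^0+h,s)$ for $h\in L$. Differentiating the identities $\lambda(F(h,\cdot))=0$ shows that every Taylor coefficient of $F$ with respect to $h$ belongs to $J_t$.

Let $R$ be the ring of analytic germs at $(0,t)\in L\times\Omega$, with maximal ideal $\mathfrak n$. Then $F\in J_tR+\mathfrak n^k$ for every $k$, so $F\in J_tR$ by Krull's theorem. That is,

$$F(h,s)=\sum_i g_i(s)U_i(h,s)$$

with finitely many $g_i\in J_t$ and $U_i\in R$. Taylor's formula for the $U_i$ gives (3.2) near $t$, and the compactness of $T$ gives it everywhere. ∎

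Let $a(t)$ be the orthogonal projection of $\nabla_xf(x^0,t)$ onto $L$. By (2.2) and (3.2), the set

$$\Gamma=\{(a(t),w(t))/\bar w(t):\ t\in T,\ \bar w(t)>0\}\subset L\times\mathbb R_+$$

is bounded. Let $S$ be its closure and put $S_0=\{a:(a,0)\in S\}$. We write $\operatorname{cone}S_0$ for the convex cone generated by $S_0$ and $0$.

**Lemma 3.2** $\ \mathcal C(x^0)=L^\perp-\operatorname{cone}S_0$.

*Proof.* For $x\in X$, convexity gives $a(t)'(x-x^0)\le f(x,t)+w(t)$. Divide by $\bar w(t)$ and pass to the limit. For $a\in S_0$ we obtain

$$a'(x-x^0)\le0,\qquad a'(\bar x-x^0)\le-1.$$

The first inequality gives the inclusion $\supset$. The second, with the compactness of $S_0$, shows that $\operatorname{cone}S_0$ is closed.

Let $\gamma\notin L^\perp-\operatorname{cone}S_0$. By separation there is $h\in L$ with $\gamma'h<0$ and $a'h\le0$ on $S_0$. After adding a small positive multiple of $\bar x-x^0$ to $h$, we still have $\gamma'h<0$, and $a'h\le-2\varepsilon$ on $S_0$ for some $\varepsilon>0$.

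By compactness there is $\eta>0$ such that each $(a,b)\in S$ satisfies $a'h\le-\varepsilon$ or $b\ge\eta$. Therefore, for small $\tau>0$,

$$-b+\tau a'h+C\tau^2|h|^2\le0\qquad\text{for all }(a,b)\in S.$$

By (3.2), $f(x^0+\tau h,t)\le0$ wherever $\bar w(t)>0$. Where $\bar w(t)=0$, (2.2) and (3.2) give $f(x^0+\tau h,t)=0$. Thus $x^0+\tau h\in X$, and $\gamma\notin\mathcal C(x^0)$. ∎

**Theorem 3.1** *If $x^0$ is optimal in (2.1), then there are $p\le n$ points $t_j\in T_a(x^0)$ and multipliers $\lambda_j\in\Lambda(t_j)$ such that*

$$\nabla c(x^0)+\sum_{j=1}^p\lambda_j\big(\nabla_xf(x^0,\cdot)\big)\in L^\perp. \tag{3.3}$$

*If $f$ is affine in $x$, they can be chosen so that the vector in (3.3) is zero.*

*Proof.* By Lemma 3.2 and Carathéodory's theorem, $-\nabla c(x^0)$ is, modulo $L^\perp$, a nonnegative combination of at most $\dim L$ elements of $S_0$. So it suffices to find, for each $a\in S_0$, a multiplier $\lambda$ with $\lambda(\nabla_xf(x^0,\cdot)'h)=a'h$ for all $h\in L$.

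Choose a convergent sequence $s_i\to t$ in $T$ with $(a(s_i),w(s_i))/\bar w(s_i)\to(a,0)$. Then $t$ is active. After passing to a subsequence, the limit

$$\ell(g)=\lim_i\,g(s_i)/\bar w(s_i)$$

exists for a finite set of generators of $J_t$, and hence for all $g\in J_t$. It satisfies

$$\ell(N_t)=0,\qquad \ell(\varphi^2)\ge0\ \ (\varphi\in H_t),\qquad \ell(\nabla_xf(x^0,\cdot)'h)=a'h\ \ (h\in L).$$

The subspaces $J_t\cap(N_t+\mathfrak m_t^k)$ decrease to $N_t$ by Krull's theorem. Since $J_t/N_t$ is finite-dimensional, one of them equals $N_t$. For that $k$, the functional $\ell$ is well defined on the image of $J_t$ in $\mathcal O_t/(N_t+\mathfrak m_t^k)$. Any linear extension to this quotient is the required multiplier.

Let $f$ be affine in $x$. By (3.1), $L$ consists of those $h$ for which $\nabla_xf(x^0,\cdot)'h\in J_t$ at all immobile $t$. So $L^\perp$ has a basis of $n-\dim L$ vectors $\lambda(\nabla_xf(x^0,\cdot))$, where each $\lambda$ is a jet functional annihilating some $J_t$. By (2.3), all real multiples of such a $\lambda$ are multipliers. They absorb the term in $L^\perp$. ∎

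For nonlinear $f$ the subspace $L^\perp$ cannot be dropped, as the constraint $x_1^2\le0$ shows.

### 3.2 Sufficient Optimality Conditions

The multipliers constructed above come from limits of point evaluations. Condition (2.4) does not require this: it asks only for nonnegativity on squares. To prove that it suffices, we need a version of Hilbert's theorem for Taylor expansions. We use two classical results.

- (Hilbert [13]) Every nonnegative form of degree four in three variables is a sum of squares of quadratic forms.
- (Bochnak and Risler [7]) Every nonnegative analytic germ in at most two variables is a sum of squares of analytic germs.

For the type $(3,2)$ we must also control the terms of degree five.

**Lemma 3.3** *Let $P$ be a nonnegative quartic form on $\mathbb R^3$. Let $U$ be the space of quadratic forms $u$ such that $u^2\le CP$ for some $C$. If a form $Q$ of degree $e\ge2$ satisfies $Q^2\le CP$ on the unit sphere, then $Q$ lies in the ideal generated by $U$.*

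*Proof.* Put $|U|=(\sum u_i^2)^{1/2}$ for a basis $\{u_i\}$ of $U$. By Hilbert's theorem, $P$ is a sum of squares of quadratic forms, and these belong to $U$. Hence $|Q|\le C|U|$ on the sphere. If $U=0$, then $Q=0$. Otherwise there are three cases.

*Case 1: the elements of $U$ have a common real linear factor $l$.* Write $U=lV$, where $V$ is a space of linear forms. Since $Q$ vanishes where $l$ does, $Q=lQ_1$. By continuity, $|Q_1|\le C|V|$ on the sphere. So $Q_1$ vanishes on the linear subspace defined by $V$ and lies in the ideal generated by $V$.

*Case 2: they have a nonconstant common factor, but no real linear one.* Then $U=\mathbb Ru$ with $u$ irreducible over $\mathbb R$. If $u$ were semidefinite, then $\pm u$ would be a sum of at least two squares of independent linear forms. These squares would all belong to $U$, which is impossible. Hence $u$ is indefinite of rank three. The form $Q$ vanishes at infinitely many points of the smooth conic $u=0$, so $u$ divides $Q$ by Bézout's theorem.

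*Case 3: they have no nonconstant common factor.* Then they have only finitely many common zeros in the complex projective plane. Choose a real linear form $l$ that vanishes at none of them. There are $u,\tilde u\in U$ whose restrictions to the plane $l=0$ are coprime binary quadratic forms. Their resultant is nonzero, so they generate all binary forms of degree at least three.

If $e\ge3$, we can therefore write

$$Q=Au+\tilde A\tilde u+lQ_1$$

with forms $A,\tilde A$ of degree $e-2$ and $Q_1$ of degree $e-1$. On the sphere, $|lQ_1|\le C|U|$, and $|l|+|U|$ has a positive lower bound. Hence $|Q_1|\le C|U|$ there, and $Q_1$ satisfies the hypothesis of the lemma. By induction we reach $e=2$, where $Q\in U$ by definition. ∎

**Lemma 3.4** *Let $g\in\mathcal O_t$ be nonnegative on a neighborhood of $t$ in $\Omega$, with $g(t)=0$ and with Hessian of corank $r$. Then:*

*(a) if $r\le2$, then $g$ is a sum of squares in $\mathcal O_t$;*

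*(b) for every $r$, $g$ is a sum of squares modulo $\mathfrak m_t^4$;*

*(c) if $r\le3$, then $g$ is a sum of squares modulo $\mathfrak m_t^6$.*

*Proof.* Write $g$ in the form (2.5). This proves (b). Part (a) follows from the theorem of Bochnak and Risler applied to $g_0$.

For (c) we may take $r=3$. Write $g_0=P+Q+O(|z|^6)$, where $P\ge0$ and $Q$ are forms of degrees four and five. There are $\delta,B>0$ such that

$$P(z)+sQ(z)+Bs^2\ge0\qquad\text{for }|z|=1,\ |s|\le\delta.$$

Enlarge $B$ so that $|Q|\le2B\delta$ on the sphere, and substitute $s=-Q(z)/(2B)$. This gives $Q^2\le4BP$ on the sphere.

By Lemma 3.3, $Q=\sum u_ib_i$, where $\{u_i\}$ is a basis of $U$ and the $b_i$ are cubic forms. For small $\varepsilon>0$, the quartic $P-\varepsilon\sum u_i^2$ is nonnegative, and hence a sum of squares. Finally,

$$g_0\equiv\Big(P-\varepsilon\sum_i u_i^2\Big)+\varepsilon\sum_i\Big(u_i+\frac{b_i}{2\varepsilon}\Big)^2\pmod{\mathfrak m_t^6}.\qquad∎$$

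**Theorem 3.2** *Let (3.3) hold for finitely many $t_j\in T_a(x^0)$ and $\lambda_j\in\Lambda(t_j)$. If each immobile point among the $t_j$ has a Hilbert type, then $x^0$ is optimal in (2.1).*

*Proof.* Take $x\in\operatorname{ri}X$ and put

$$h=x-x^0,\qquad g=w-\nabla_xf(x^0,\cdot)'h.$$

Since $\lambda_j(w)=0$, condition (3.3) gives $\nabla c(x^0)'h=\sum_j\lambda_j(g)$. We show that each term is nonnegative.

By convexity, $g\ge-f(x,\cdot)$ on $T$, and $-f(x,\cdot)$ is comparable with $\bar w$. Together with (3.2), this gives

$$C^{-1}\bar w\le g\le C\bar w\quad\text{on }T.$$

If $t_j$ is not immobile, then $\lambda_j(g)\ge0$ by Remark 2.1.

Let $t_j$ be immobile, of Hilbert type $(r,d)$. Then $g$ vanishes at $t_j$, is nonnegative on a neighborhood of $t_j$, and has Hessian of corank at most $r$. By Lemma 3.4,

$$g=\sum_i\varphi_i^2+\rho,$$

where $\rho=0$ if $r\le2$, and $\rho\in\mathfrak m_{t_j}^{2d+2}$ otherwise. In both cases $\rho\in N_{t_j}\subset J_{t_j}$. Thus $\varphi_i^2\le g+|\rho|\le C\bar w$ near $t_j$, so $\varphi_i\in H_{t_j}$. Therefore

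$$\lambda_j(g)=\sum_i\lambda_j(\varphi_i^2)\ge0.$$

We have shown that $\nabla c(x^0)'(x-x^0)\ge0$ on $\operatorname{ri}X$, and hence on $X$. ∎

### 3.3 Explicit Optimality Criterion

Suppose that $t$ is interior to $T$ and isolated in $T_a(x^0)$. The Łojasiewicz inequality [5] gives $w(s)\ge\kappa|s-t|^k$ near $t$ for some $\kappa>0$ and some integer $k$. Then $\mathfrak m_t^k\subset N_t$, and (2.4) has finitely many unknowns. Together with Remark 2.1 and Theorems 3.1 and 3.2, this proves our main positive result.

**Theorem 3.3 [Explicit Optimality Criterion]** *Suppose that every immobile point of (2.1) has a Hilbert type at $x^0$. Then $x^0$ is optimal if and only if (3.3) holds for some $p\le n$ active points $t_j$ and multipliers $\lambda_j\in\Lambda(t_j)$. If $f$ is affine in $x$, then $L^\perp$ may be replaced by $\{0\}$.*

*If, in addition, $T_a(x^0)$ is finite, one may sum over all active points. The condition is then a semidefinite criterion, with one LMI of order $\nu(t)$ for each $t\in T_a(x^0)$.*

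By the uniformization theorem [5, Theorem 0.1], a compact subanalytic set is the image of a compact analytic manifold of the same dimension, without boundary, under an analytic map $\pi$. For the square $[-1,1]^2$, one can take the torus and $\pi(\theta)=(\cos\theta_1,\cos\theta_2)$.

Replacing $f(x,t)$ by $f(x,\pi(\theta))$ preserves $X$ and makes every index point interior. In dimension at most two, every immobile point then has type $(2,\infty)$.

**Corollary 3.1** *Let $T$ be a compact subanalytic set of dimension at most two. Then the multiplier criterion of Theorem 3.3, written for $f(x,\pi(\theta))$, is valid at every feasible point. No condition on the active set, the immobile set or the orders of vanishing is needed.*

For polynomial data, a single finite system exists even when whole curves are active. The proof does not give it explicitly.

**Proposition 3.1** *Let $f$ be a polynomial, let $T\subset\mathbb R^m$ be a compact semialgebraic set of dimension at most two, and let $\dim T_a(x^0)\le1$. Then there is a semidefinite criterion at $x^0$.*

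*Proof.* The set $\Gamma$ is semialgebraic of dimension at most two, so $\dim(S\setminus\Gamma)\le1$ by [6, Proposition 2.8.13]. The points of $\Gamma$ with last coordinate zero come from $T_a(x^0)$. Hence $S_0$ is a compact semialgebraic set of dimension at most one.

Scheiderer [21] proved that the convex hull of such a set is semidefinite representable. By homogenization, so is $\operatorname{cone}S_0$. Now apply Lemma 3.2. ∎

**Example 3.1.** Let $T=[-1,1]^2$, $x\in\mathbb R^4$, $v=t_2-t_1^2$, and

$$f(x,t)=-\big(x_1v^2+2x_2vt_1^3+x_3t_1^6+x_4t_2+v^4+t_1^8\big).$$

At $x^0=0$ the only active point is $t=0$, and it is immobile. Every feasible $x$ has $x_4=0$, and $(1,0,1,0)'$ is feasible. So $\bar w$ is comparable with $v^2+t_1^6$ near $0$, while $w=o(\bar w)$.

Use $(t_1,v)$ as coordinates, with weights $1$ and $3$. The ideals $J_0$, $N_0$, $H_0$, $H_0^0$ consist of the germs of weighted order at least $6$, $7$, $3$, $4$, respectively. Thus $v$ and $t_1^3$ form a basis of $H_0/H^0_0$. The criterion reads

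$$\nabla c(0)=\big(\lambda(v^2),\ 2\lambda(vt_1^3),\ \lambda(t_1^6),\ \lambda(t_2)\big)',\qquad \begin{pmatrix}\lambda(v^2)&\lambda(vt_1^3)\\ \lambda(vt_1^3)&\lambda(t_1^6)\end{pmatrix}\succeq0,$$

with $\lambda(t_2)$ free. Hence $x^0$ is optimal exactly when $\gamma=\nabla c(0)$ satisfies

$$\gamma_1\ge0,\qquad\gamma_3\ge0,\qquad\gamma_2^2\le4\gamma_1\gamma_3.$$

This cone is not polyhedral, so no finite linear test exists.

Immobility orders along straight lines do not detect it either. The restrictions of $f$ to the lines through $0$ have immobility order $1$ or $3$. The conditions of [15] on all these lines together give only $x_4=0$ and $x_1\ge0$. They do not certify the optimality of $x^0$ for $c(x)=x_3$.

### 3.4 Implicit Optimality Criterion

Like the immobility orders in [15], the ideals in Definition 2.1 depend on the whole feasible set. The next criterion avoids computing them.

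Let $T_a(x^0)=\{t_1,\dots,t_p\}$ and choose integers $k_j\ge1$. Let $z_j$ be the vector of all monomials of degree less than $k_j$ in local coordinates centered at $t_j$. Consider the following finite problem in the variables $x$, $\theta_j\in\mathbb R$ and symmetric matrices $G_j$:

$$c(x)\longrightarrow\min,\quad\text{s.t. }\ \theta_jf(x^0,\cdot)-f(x,\cdot)\equiv z_j'G_jz_j\ \ (\mathrm{mod}\ \mathfrak m_{t_j}^{k_j}),\quad G_j\succeq0,\quad j=1,\dots,p. \tag{3.4}$$

Each congruence equates finitely many Taylor coefficients. The point $x^0$ is feasible in (3.4), with $\theta_j=1$ and $G_j=0$.

**Theorem 3.4 [Implicit Optimality Criterion]** *Let $T_a(x^0)$ be finite. Suppose that each immobile $t_j$ has a Hilbert type $(r_j,d_j)$ with $d_j<\infty$, and put $k_j=2d_j+2$. At the other active points let $k_j\ge1$ be arbitrary. Then $x^0$ is optimal in (2.1) if and only if it is optimal in (3.4).*

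*Proof.* Every $x\in\operatorname{ri}X$ is feasible in (3.4) with $\theta_j=0$. At immobile points this follows from Lemma 3.4. At the other active points the germ $-f(x,\cdot)$ is positive and so is a square. By the continuity of $c$, optimality in (3.4) implies optimality in (2.1).

Conversely, let $x$ be feasible in (3.4) with $c(x)<c(x^0)$. Choose $\varepsilon>0$ so that

$$c(x)-c(x^0)+\varepsilon\big(c(\bar x)-c(x^0)\big)<0.$$

Near $t_j$ we have $f(x,\cdot)\le|\theta_j|w+|\rho_j|$ with $\rho_j\in\mathfrak m_{t_j}^{k_j}\subset N_{t_j}$. Away from the active points, $w$ has a positive lower bound. Therefore $f(x,\cdot)\le\varepsilon\bar w+Cw$ on $T$ for some $C$. By convexity, the point

$$\frac{x+\varepsilon\bar x+Cx^0}{1+\varepsilon+C}$$

is feasible in (2.1) and has a smaller cost than $x^0$. ∎

**Remark 3.1** Let $T\subset\mathbb R^2$, let $f$ be affine in $x$ and polynomial of degree $D$ in $t$, and let $T_a(x^0)$ be finite and interior to $T$. Gwoździewicz [11] proved that at an isolated zero a nonnegative polynomial of degree $D$ in two variables has Łojasiewicz exponent at most $(D-1)^2+1$.

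By Remark 2.2, any even $k_j\ge\max\{4,(D-1)^2+1\}$ can be used at every active point. The constraints of (3.4) are then linear equations and LMIs of order $O(D^4)$. They can be written down without knowing which points are immobile.

## 4 Sharpness and comparison with other optimality conditions

Let $\mathcal P_{r,2d}$ be the cone of nonnegative forms of degree $2d$ in $r\ge2$ variables, with $d<\infty$. We use two known facts.

- (Scheiderer [22]) If $(r,d)$ is not a Hilbert type, then $\mathcal P_{r,2d}$ is not semidefinite representable.
- (Averkov [3]) Every semidefinite representation of the cone of sums of squares in $\mathcal P_{r,2d}$ contains an LMI of order at least $\binom{r+d-1}{d}$.

If a closed convex cone is representable by LMIs of order at most $s$, then so is its dual cone. To see this, homogenize the representation, restrict each LMI to the smallest face containing its feasible values, and apply conic duality under the Slater condition.

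Let $P_x$ be the form of degree $2d$ in $r$ variables with coefficient vector $x$. Consider the linear constraints

$$f(x,t)=-P_x(t)-|t|^{2d+2}\le0,\qquad t\in\mathbb R^r,\ |t|\le1. \tag{4.1}$$

Letting $t\to0$ along rays shows that $X=\mathcal P_{r,2d}$. At $x^0=0$ the only active point is $t=0$. It is immobile, has $r_0=r$, and has type $(r,d)$, because both inequalities of Remark 2.2 hold. The cone $\mathcal C(x^0)$ is the dual of $\mathcal P_{r,2d}$. For a Hilbert type, $\mathcal P_{r,2d}$ consists of sums of squares. We obtain the following theorem.

**Theorem 4.1** *Let $r\ge2$ and $1\le d<\infty$. At $x^0=0$ the system (4.1) has a single active point, which is immobile of type $(r,d)$.*

*(a) If $(r,d)$ is not a Hilbert type, then there is no semidefinite criterion at $x^0$.*

*(b) If $(r,d)$ is a Hilbert type, then every semidefinite criterion at $x^0$ contains an LMI of order at least $\binom{r+d-1}{d}$. This matches the bound (2.6).*

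A point of type $(3,3)$ also has type $(r,\infty)$ for every $r\ge3$. Combining Theorems 3.3 and 4.1, we get the classification.

**Corollary 4.1** *For a pair $(r,d)$ the following statements are equivalent.*

1. *A semidefinite criterion exists for every problem (2.1) satisfying Assumption 2.1, at every feasible point with a finite active set at which all immobile points have type $(r,d)$.*
2. *$r\le2$, or $d=1$, or $(r,d)=(3,2)$.*

Let us compare these results with earlier ones.

Under the Slater condition there are no immobile points, and Theorem 3.3 is the classical Karush–Kuhn–Tucker theorem. For an interval and affine constraints it is the criterion of [15], by Remark 2.1. The scheme of the present paper, with an implicit and an explicit criterion, is taken from [15, 18]. Example 3.1 shows that orders along straight directions cannot describe all two-dimensional problems.

For nonlinear constraints, the subspace $L$ plays the role of the directions of constancy in [4]; see also [14] for faithfully convex constraints. The passage to $\operatorname{aff}X$ is the idea of facial reduction [8]. Normalizing the constraints and taking a closure, as in Lemma 3.2, is a standard device of linear SIP [10]. Ramana's exact dual [20] gives a criterion by LMIs when the problem itself is a semidefinite program. Here the feasible set need not be semidefinite representable: $\mathcal P_{3,6}$ is the feasible set of a linear problem on the two-dimensional sphere.

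Spaces of forms dominated by a given nonnegative form occur in the study of the faces of $\mathcal P_{r,2d}$ [19]. Parts (a) and (b) of Lemma 3.4 are direct consequences of classical results. The splitting used in (b) also underlies the Fefferman–Phong decomposition [9], and a related semidefinite description of the local minima of cubic polynomials is given in [1]. We have not found Lemma 3.4(c), the matrix criterion of Theorem 3.3 or the classification of Corollary 4.1 in the literature.

## 5 Conclusion

On an interval, optimality without the Slater condition is expressed by free multipliers for the lower derivatives and one nonnegative multiplier at each active point. For analytic convex problems in higher dimensions, the immobility order is replaced by an ideal, and the nonnegative multiplier by a positive semidefinite matrix. The resulting conditions are always necessary. They are sufficient for the Hilbert types, and these are the only types for which a semidefinite criterion always exists at solutions with finitely many active points.

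The classification concerns types, so an individual problem of another type may still have a semidefinite criterion. Immobile points on the boundary of an index set of dimension three or more are not classified here.
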